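# On a short proof of optimality for agents that switch between data sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garrabé and Russo showed that a backward recursion tells an agent how to switch optimally among finitely many data sources, over a finite horizon, when the cost is a Kullback-Leibler divergence minus an expected reward. We derive their theorem from a single telescoping sum. As in their paper, the sources have finite divergence from the target, the integrals involved are assumed to exist, and ties are resolved by picking one source. The sum also gives the exact excess cost of every switching rule, and hence all the optimal rules. As a by-product, we obtain their regret bound when one fixed source is optimal for a task that stays close to the agent's. An example shows that the bound can fail if closeness is required only of the source in use at each step.

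## I. INTRODUCTION

Suppose that several sources each propose a transition law to an agent, which must follow one of them at every step. The agent wants to stay near a target behavior and to collect reward. The main theorem of Garrabé and Russo [1, Theorem 1] says that this integer control problem is solved exactly by a recursion that Russo [2] had proposed as an approximation for a relaxed problem. *How little is needed to prove this?* We show that it is enough to write the cost of a trajectory as a constant plus $N$ terms and to compute the conditional mean of one term.

*Related Work:* the proof in [1] detaches the last time step with the chain rule for the Kullback-Leibler (KL) divergence. It solves the resulting sub-problem, substitutes its value and repeats, and finally matches the outcome with the linear programs of [2]. The later work [3], on mixtures of sources, splits the problem in the same way. The textbook alternative is to use the chain rule to obtain a Markov decision process, and then to bound the cost-to-go of each policy by backward induction [4, Ch. 4]. See [5, Prop. 2.3] for a recent proof of this kind in KL control.

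The device used here, adding a telescoping sum of state functions to the cost, is classical and we claim no credit for it. It underlies potential-based reward shaping [6], the performance difference lemma [7] and the decomposition of regret into Bellman gaps (see e.g. [8, Sec. 2.2]). These are the closest antecedents of our argument, although none of them is invoked. The oracle of Section V is also well known [9], [10].

*Contributions:* we work under the hypotheses and conventions of [1], recalled below.

1. We prove [1, Theorem 1] through an identity for the cost of every feasible solution. The identity also characterizes the optimal solutions.
2. We deduce the regret bound of [1, Prop. 1] when its hypotheses hold for one fixed source over the whole horizon.
3. We give a counterexample to that bound when the hypotheses concern only the selected sources. The main theorem of [1] is unaffected.

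The simplification comes from keeping the log-likelihood ratio inside the telescoping sum. One conditional expectation then does the work of both the chain rule and the induction. Compared with [1], there are no sub-problems, no marginal laws and no second recursion to match with the first. Compared with the textbook route, there is no reduction to a decision process and no cost-to-go, and the recursion never has to be identified with a value function. We do not know of an earlier proof of [1, Theorem 1] along these lines.

*Mathematical Preliminaries:* the notation follows [1]. States lie in $\mathcal X\subseteq\mathbb R^d$ or $\mathcal X\subseteq\mathbb Z^d$. In the second case, densities are mass functions and integrals are sums. Random variables are in upper case, $m:n$ stands for $\{m,\dots,n\}$, and $p_{k|k-1}$ abbreviates $p_k(\mathbf x_k|\mathbf x_{k-1})$. The KL divergence is $\mathcal D_{\rm KL}(q\|p):=\mathbb E_q[\ln(q/p)]$. All functions are measurable.

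It is a standing hypothesis of [1] that the integrals taken exist. In the main text we read this as absolute convergence. The Appendix shows that Theorem 1 also holds if costs are allowed to be infinite.

## II. THE SET-UP

Fix a horizon $N$ and an initial state $\mathbf x_0$. The *target behavior* and the *agent behavior* are
$$
p:=\prod_{k=1}^N p_{k|k-1},\qquad \pi:=\prod_{k=1}^N\pi_{k|k-1}.
$$
These are densities of $(\mathbf X_1,\dots,\mathbf X_N)$ given $\mathbf X_0=\mathbf x_0$, denoted in [1] by $p_{1:N|0}$ and $\pi_{1:N|0}$. With rewards $r_k:\mathcal X\to\mathbb R$, the cost of $\pi$ is
$$
\mathcal C\{\pi\}:=\mathcal D_{\rm KL}(\pi\|p)-\sum_{k=1}^N\mathbb E_\pi[r_k(\mathbf X_k)]
=\mathbb E_\pi\Big[\ln\frac{\pi}{p}-\sum_{k=1}^N r_k(\mathbf X_k)\Big].\tag{1}
$$
Each source $i\in\mathcal S:=1:S$ supplies transition densities $\pi^{(i)}_{k|k-1}$, $k\in1:N$.

**Assumption 1:** the divergence $\mathcal D_{\rm KL}(\pi^{(i)}_{k|k-1}\|p_{k|k-1})$ is finite for all $i$, $k$ and $\mathbf x_{k-1}$.

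## III. THE CONTROL PROBLEM AND THE CCP RECURSION

Let $\boldsymbol\alpha_k$ be the vector of weights $\alpha_k^{(i)}$, $i\in\mathcal S$. As in [1, Remark 4], it may depend on $\mathbf x_{k-1}$.

**Problem 1:** minimize $\mathcal C\{\pi\}$ over $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N$, subject to
$$
\pi_{k|k-1}=\sum_{i\in\mathcal S}\alpha_k^{(i)}\pi^{(i)}_{k|k-1},\qquad
\sum_{i\in\mathcal S}\alpha_k^{(i)}=1,\qquad \alpha_k^{(i)}\in\{0,1\},\qquad k\in1:N.
$$

A feasible behavior therefore follows one source $i_k=i_k(\mathbf x_{k-1})$ at step $k$.

The *crowdsourcing control problem* (CCP) lets $\boldsymbol\alpha_k$ range over the whole probability simplex $\Delta\subset\mathbb R^S$. Its *approximate solution*, in the terminology of [1, Lemma 1], is the output of the following recursion. Set $\hat r_N:=0$ and, for $k=N,\dots,1$,
$$
a_k^{(i)}(\mathbf x_{k-1}):=\mathcal D_{\rm KL}\big(\pi^{(i)}_{k|k-1}\|p_{k|k-1}\big)-\mathbb E_{\pi^{(i)}_{k|k-1}}\big[r_k(\mathbf X_k)+\hat r_k(\mathbf X_k)\big],\tag{2}
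$$
$$
\tilde{\boldsymbol\alpha}_k\in\arg\min_{\boldsymbol\alpha\in\Delta}\ \mathbf a_k^T(\mathbf x_{k-1})\boldsymbol\alpha,\qquad
\hat r_{k-1}(\mathbf x_{k-1}):=-\mathbf a_k^T(\mathbf x_{k-1})\tilde{\boldsymbol\alpha}_k,\tag{3}
$$
where $\mathbf a_k$ has entries $a_k^{(i)}$. We write $\tilde\pi$ for the behavior with weights $\tilde{\boldsymbol\alpha}_k$. We use (2)-(3) only as a definition.

**Remark 1:** if several entries of $\mathbf a_k$ tie for the minimum, $\tilde{\boldsymbol\alpha}_k$ puts all its weight on one of them. Any measurable rule will do, for example the lowest index. A single source is likewise picked in [2, Algorithm 1] and in Step 2 of the proof in [1]. The convention is necessary, since weights split between tied sources solve (3) but are not binary.

## IV. SOLVING PROBLEM 1

For a feasible behavior, define the *gap* at step $k$ by
$$
g_k:=a_k^{(i_k)}(\mathbf X_{k-1})-\min_{i\in\mathcal S}a_k^{(i)}(\mathbf X_{k-1})\ \ge 0 .
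$$
The first assertion below is [1, Theorem 1].

**Theorem 1:** let Assumption 1 hold, let the integrals involved exist, and let ties be resolved as in Remark 1. Then, for every $\mathbf x_0$, the behavior $\tilde\pi$ is an optimal solution of Problem 1. Moreover, every feasible $\pi$ satisfies
$$
\mathcal C\{\pi\}=-\hat r_0(\mathbf x_0)+\sum_{k=1}^N\mathbb E_\pi[g_k].\tag{4}
$$
In particular, $\pi$ is optimal if and only if all its gaps vanish $\pi$-almost surely.

*Proof:* we check that $\tilde\pi$ has no gaps (**Step 1**) and then establish (4) (**Step 2**).

**Step 1.** A weighted average of the entries of $\mathbf a_k$ is at least the smallest entry, with equality exactly when all the weight is on smallest entries. Hence $\hat r_{k-1}=-\min_i a_k^{(i)}$ and, by Remark 1, $\tilde\pi$ is feasible with all gaps equal to zero.

**Step 2.** Take any feasible $\pi$ and put
$$
D_k:=\ln\frac{\pi_{k|k-1}}{p_{k|k-1}}-r_k(\mathbf X_k)-\hat r_k(\mathbf X_k)+\hat r_{k-1}(\mathbf X_{k-1}).
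$$
Given $\mathbf X_0,\dots,\mathbf X_{k-1}$, the state $\mathbf X_k$ has density $\pi_{k|k-1}=\pi^{(i_k)}_{k|k-1}$. So, by (2) and Step 1,
$$
\mathbb E_\pi[D_k\mid \mathbf X_0,\dots,\mathbf X_{k-1}]=a_k^{(i_k)}(\mathbf X_{k-1})+\hat r_{k-1}(\mathbf X_{k-1})=g_k.\tag{5}
$$
When the $D_k$ are added, the $\hat r$ terms telescope. Since $\hat r_N=0$,
$$
\sum_{k=1}^N D_k=\ln\frac{\pi}{p}-\sum_{k=1}^N r_k(\mathbf X_k)+\hat r_0(\mathbf x_0).\tag{6}
$$
Taking expectations in (6), and using (1) and (5), gives (4). The gaps are nonnegative, so $\mathcal C\{\pi\}\ge-\hat r_0(\mathbf x_0)$, with equality exactly when they vanish almost surely. By Step 1, $\tilde\pi$ attains this bound. ∎

**Remark 2:** the proof is unchanged if $i_k$ depends on all of $\mathbf x_0,\dots,\mathbf x_{k-1}$, so memory cannot lower the cost. Also, the same rule (3) is optimal for every $\mathbf x_0$. It therefore remains optimal when the cost is averaged over an initial law.

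**Remark 3:** the same computation explains why $\tilde\pi$ is called an approximate solution of the CCP. For weights in $\Delta$, convexity of $t\ln t$ bounds the conditional mean of $D_k$ by $\mathbf a_k^T(\boldsymbol\alpha_k-\tilde{\boldsymbol\alpha}_k)$. Thus
$$
\mathcal C\{\pi\}\le-\hat r_0(\mathbf x_0)+\sum_{k=1}^N\mathbb E_\pi\big[\mathbf a_k^T(\mathbf X_{k-1})(\boldsymbol\alpha_k-\tilde{\boldsymbol\alpha}_k)\big].
$$
By (3), the weights $\tilde{\boldsymbol\alpha}_k$ minimize this upper bound on the cost of the CCP. This is the content of [1, Lemma 1].

## V. REGRET ANALYSIS

The proof of the main theorem is complete, and we turn to a consequence. The *regret* is $\bar R:=\mathcal C\{\tilde\pi\}-\mathcal C\{\bar\pi\}$, where the *oracle* $\bar\pi$ minimizes (1) with no constraint from the sources. The known formula for the oracle ([9], [10], [1, Lemma 2]) also follows by telescoping.

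**Lemma 1:** set $\hat\rho_N:=0$ and $\hat\rho_{k-1}(\mathbf x_{k-1}):=\ln\mathbb E_{p_{k|k-1}}[\exp(r_k(\mathbf X_k)+\hat\rho_k(\mathbf X_k))]$. If these functions are finite, an oracle is given by
$$
\bar\pi_{k|k-1}=p_{k|k-1}\exp\big(r_k(\mathbf x_k)+\hat\rho_k(\mathbf x_k)-\hat\rho_{k-1}(\mathbf x_{k-1})\big).\tag{7}
$$

*Proof:* each function in (7) integrates to one in $\mathbf x_k$, and their product is $\bar\pi=p\exp(\sum_k r_k(\mathbf x_k)-\hat\rho_0(\mathbf x_0))$. Hence $\mathcal C\{\pi\}=\mathcal D_{\rm KL}(\pi\|\bar\pi)-\hat\rho_0(\mathbf x_0)$. The divergence is nonnegative and vanishes at $\pi=\bar\pi$. ∎

*Regret bound:* we compare the agent with a single source.

**Assumption 2:** for some fixed $i\in\mathcal S$, the behavior $\pi^{(i)}:=\prod_k\pi^{(i)}_{k|k-1}$ is an oracle for a cost $\mathcal C^{(i)}$ of the form (1), with target $\prod_k p^{(i)}_{k|k-1}$ and rewards $r^{(i)}_k$. Moreover, there are constants $l_k,L_k,R_k$ such that, for all $k$ and all states,
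$$
e^{l_k}p_{k|k-1}\le p^{(i)}_{k|k-1}\le e^{L_k}p_{k|k-1},\qquad |r^{(i)}_k-r_k|\le R_k.\tag{8}
$$

**Proposition 1:** under the hypotheses of Theorem 1 and Assumption 2, $\bar R\le\sum_{k=1}^N(L_k-l_k+2R_k)$.

*Proof:* let $m:=\sum_k(l_k-R_k)$ and $M:=\sum_k(L_k+R_k)$. By (1) and (8),
$$
\mathcal C\{\pi\}-\mathcal C^{(i)}\{\pi\}=\sum_{k=1}^N\mathbb E_\pi\Big[\ln\frac{p^{(i)}_{k|k-1}}{p_{k|k-1}}+r^{(i)}_k(\mathbf X_k)-r_k(\mathbf X_k)\Big]\in[m,M].
$$
Always following source $i$ is feasible for Problem 1 (cf. [2, Remark 5]). Theorem 1 and the optimality of $\pi^{(i)}$ for $\mathcal C^{(i)}$ then give
$$
\mathcal C\{\tilde\pi\}\le\mathcal C\{\pi^{(i)}\}\le\mathcal C^{(i)}\{\pi^{(i)}\}+M\le\mathcal C^{(i)}\{\bar\pi\}+M\le\mathcal C\{\bar\pi\}+M-m.\qquad∎
$$

**Remark 4:** the hypotheses of Proposition 1 differ from those of [1, Prop. 1]. There, every source is an oracle for its own task, but (8) is imposed at step $k$ only on the source $j_k$ selected at that step. The proof in [1] cancels $\hat r_k^{(j_k)}$ against $\hat r_k^{(j_{k+1})}$, where $\hat r^{(j)}_k$ is the function $\hat\rho_k$ for the task of source $j$. These terms need not agree when the agent switches, and the next section shows that the bound can then fail.

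## VI. NUMERICAL EXAMPLE

Take $\mathcal X=\{0,1\}$, $N=S=2$ and $r_1=r_2=0$. Under the target, $X_1$ is uniform and $X_2=X_1$ with probability $3/4$. The oracle is $p$ itself, with cost $0$.

Each source is the oracle for the same target $p$ and its own rewards:
$$
r^{(1)}_1=0,\quad r^{(1)}_2(x)=x\ln3;\qquad r^{(2)}_1(x)=x\ln 3,\quad r^{(2)}_2=0.
$$
Formula (7) gives the following probabilities for the next state to be $(0,1)$.

| | $k=1$ | $k=2,\ x_1=0$ | $k=2,\ x_1=1$ |
|---|---|---|---|
| target | $(1/2,\,1/2)$ | $(3/4,\,1/4)$ | $(1/4,\,3/4)$ |
| source 1 | $(3/8,\,5/8)$ | $(1/2,\,1/2)$ | $(1/10,\,9/10)$ |
| source 2 | $(1/4,\,3/4)$ | $(3/4,\,1/4)$ | $(1/4,\,3/4)$ |

At $k=2$ we have $a_2^{(2)}=0<a_2^{(1)}$ in both states, so $j_2=2$ and $\hat r_1=0$. At $k=1$,
$$
a_1^{(1)}=\tfrac38\ln\tfrac34+\tfrac58\ln\tfrac54\approx0.032,\qquad
a_1^{(2)}=\tfrac14\ln\tfrac12+\tfrac34\ln\tfrac32\approx0.131,
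$$
so $j_1=1$. By Theorem 1, the optimal cost, and hence the regret, equals $a_1^{(1)}>0$.

At each step, however, the selected source has the same target and the same reward for that step as the agent. The hypotheses of [1, Prop. 1] thus hold with $l_k=L_k=R_k=0$, and its conclusion would be $\bar R\le0$. Proposition 1, applied to either source, gives the valid bound $\bar R\le2\ln3$.

## VII. CONCLUSIONS

In the setting of [1], the cost of any switching rule is a constant plus the sum of its expected gaps. This identity takes one conditional expectation and one telescoping sum. It proves the optimality theorem of Garrabé and Russo and describes every optimal rule. Their regret bound follows when one fixed source is optimal for a task that stays close to the agent's, but it can fail when closeness holds only along the selected sources.

## APPENDIX

*Theorem 1 when costs may be infinite:* this extension is not needed when the integrals converge absolutely. Suppose only that the integrals in (2) converge absolutely, so that (3) has real coefficients, and that (1) is defined in $[-\infty,+\infty]$ for every feasible behavior. We show that (4), from which the theorem follows, still holds.

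Let $Z_k:=D_1+\dots+D_k$ and $Z_0:=0$. By (6), $\mathbb E_\pi[Z_N]=\mathcal C\{\pi\}+\hat r_0(\mathbf x_0)$. Whenever $\mathbb E_\pi[Z_k]$ is defined, Tonelli's theorem applied to the positive and negative parts of $Z_k$, together with (5), gives
$$
\mathbb E_\pi[Z_k]=\mathbb E_\pi[Z_{k-1}+g_k].\tag{9}
$$
If every $g_k$ is integrable, we apply (9) for $k=N,\dots,1$ and subtract $\mathbb E_\pi[g_k]$ each time. This gives (4).

Otherwise the right side of (4) is $+\infty$. Suppose that $\mathbb E_\pi[Z_N]<+\infty$. Since $g_k\ge0$, (9) shows for $k=N,\dots,1$ that $\mathbb E_\pi[Z_{k-1}]$ is defined and is at most $\mathbb E_\pi[Z_k]$. As $Z_0=0$, every $Z_k$ is then integrable. By (5), so is every $g_k$, a contradiction. Hence both sides of (4) equal $+\infty$. ∎
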